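# A SECOND ORDER CHARACTERIZATION OF LIPSCHITZ STABILITY FOR SPARSE OPTIMAL CONTROL WITH OVERLAPPING CONTROL AND MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse optimal control of a semilinear heat equation is studied under two-sided control constraints and two-sided mixed control-state constraints. The two upper constraints may be active together on an arbitrary set, and so may the two lower ones. Uniqueness of Lagrange multipliers is not required. We give a second order condition that is necessary and sufficient for Lipschitz dependence of a local solution on the desired state, uniformly under small perturbations of the other data, the bounds being perturbed in $C^1$. The best Lipschitz constant is determined. Besides the Hessian of the Lagrangian, the condition contains a weighted total variation that measures the jumps of the multipliers. An example shows that this term cannot be omitted. We assume that the upper bounds stay strictly above the lower bounds along the solution. For a positive sparse parameter, necessity also uses a pointwise inequality that can be checked on the data.

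## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded domain with boundary $\Gamma$ of class $C^3$, and let $Q=\Omega\times(0,T)$. We consider the problem

$$\min\ J(u):=\iint_Q\Big(\frac12|y-y_Q|^2+\frac\nu2|u-u_Q|^2+\kappa|u|\Big)\,dx\,dt, \tag{1.1}$$

where $y=y_u$ solves

$$\partial_ty-\Delta y+f(y)=u+e\ \text{ in }Q,\qquad \partial_ny=0\ \text{ on }\Gamma\times(0,T),\qquad y(\cdot,0)=0, \tag{1.2}$$

under the constraints

$$u_a\le u\le u_b,\qquad u_c+\ell y\le u\le u_d+\ell y\qquad\text{a.e. in }Q. \tag{1.3}$$

We fix $\nu>0$, $\ell\ne0$, and $f\in C^2(\mathbb R)$ with $f'$ bounded from below. The remaining data, including the sparse parameter $\kappa\ge0$, will be perturbed. The bounds are functions in $C^1(\bar Q)$ with $u_a<0<u_b$ and $u_c<u_d$ on $\bar Q$. Negative values of $\ell$ arise in the Lavrentiev regularization of state constraints.

Casas and Tröltzsch [4] proved the existence of bounded Lagrange multipliers for the linear heat equation with $\ell=1$ and one mixed constraint. For semilinear equations and four constraints, see [5, 16]. A main purpose of regular multipliers is second order analysis, on which stability results and numerical methods rest. We ask which second order condition is *equivalent* to stability.

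In finite dimensions, the answer is due to Kojima [10], see also [2]. Under the Mangasarian–Fromovitz condition, a local minimizer is strongly stable if and only if, for every multiplier, the Hessian of the Lagrangian is positive definite on the subspace defined by the constraints with positive multipliers. For partial differential equations with control constraints alone, stability is also characterized by the Hessian, see Malanowski and Tröltzsch [12] and Mordukhovich and Nghia [13].

For mixed constraints, second order conditions are given in [9, 15], and sufficient conditions for Lipschitz stability in [1, 8]. The stability results concern a mixed constraint alone or require its active set to be separated from that of the control constraints. Without separation, the multipliers need not be unique [1]. We are not aware of a characterization of stability that allows these sets to meet.

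Our main result, Theorem 3.3, is such a characterization, and it differs from Kojima's. The multiplier of a mixed constraint jumps where the mixed bound crosses a control bound or, because of the $L^1$-term, the value zero. The jumps contribute a second order term, although the constraints are linear. This term is a weighted total variation, defined for any geometry of the crossing sets. Neither strict complementarity nor a bound on the measure of almost active sets is assumed. Section 3.3 gives a stable local solution at which the Hessian of the Lagrangian is negative in a critical direction.

Additional curvature terms are known from second order conditions for unperturbed problems. They were found for bang-bang controls by Christof and Wachsmuth [6], and for nonsmooth elliptic equations by Clason, Nhu and Rösch [7] and by Nhu and Sang [14]. In [6, 14] they are expressed, under structural assumptions, by integrals over level sets. Our term has that form where the crossing sets are regular. We also use three known devices: the contradiction argument for quadratic growth (e.g. [3]), the passage from Lipschitz stability to growth through the value function (cf. [13]), and the release of weakly active constraints by additive perturbations [12].

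The main difficulty is necessity. We must perturb the problem so that irregular crossing sets contribute no more than our formula predicts. This is done in Section 4, using three lemmas on level sets from the Appendix. The two restrictions of the result are Assumptions 2.1 and 3.2.

## 2. Well-posedness and first order optimality conditions

### 2.1. The reduced optimization problem

The norm and the scalar product of $L^2(Q)$ are denoted by $\|\cdot\|$ and $(\cdot,\cdot)$. The symbols $\nabla$ and $D$ refer to all variables $(x,t)$. We write $a_+=\max\{a,0\}$ and $\mathbb P_{[a,b]}(r)=\max\{a,\min\{b,r\}\}$.

Fix $q\ge2$ with $N/2+1<q<\infty$, and $0<\vartheta<\min\{1,2-(N+2)/q\}$. Let $X$ be the closed subspace of $C^{\vartheta,\vartheta/2}(\bar Q)$ of functions whose Hölder quotients tend to zero uniformly with the distance of the points. The embedding $W_q^{2,1}(Q)\subset X$ is compact. Treating small and large distances separately, one sees that

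$$g_n\to g\text{ in }X^j\quad\Longrightarrow\quad\Phi_n(g_n)\to\Phi(g)\text{ in }X, \tag{2.1}$$

if $\Phi_n\to\Phi$ pointwise and the $\Phi_n$ are uniformly Lipschitz on bounded sets.

The data are collected in

$$\pi=(y_Q,u_Q,e,\kappa,u_a,u_b,u_c,u_d)\in L^q(Q)\times X^2\times[0,\infty)\times C^1(\bar Q)^4 .$$

We write $(P_\pi)$, $J_\pi$ and $C_\pi$ for the problem, its functional and its set of feasible controls.

All linear parabolic equations below carry homogeneous Neumann and initial (or terminal) conditions. For $a\in L^\infty(Q)$ and $2\le p<\infty$, the solution of $\pm\partial_tz-\Delta z+az=g$ satisfies $\|z\|_{W^{2,1}_p}\le C\|g\|_{L^p}$, uniformly for bounded $\|a\|_{L^\infty}$. If $a=0$, it also satisfies $\|z\|_{C^{2+\vartheta,1+\vartheta/2}}\le C\|g\|_X$. See [11, Ch. IV, §§5, 9].

By these estimates and the comparison principle, (1.2) has a unique bounded solution for bounded $u$. This remains true if $u$ is a feedback $F(x,t,y)$ that is uniformly Lipschitz in $y$ and bounded at $y=0$. On bounded sets of $L^\infty(Q)$, the state depends Lipschitz continuously on the right-hand side, both in $L^2$ and in $L^\infty$. Weak convergence of uniformly bounded controls implies uniform convergence of the states. In particular, $J_\pi$ attains its minimum on every nonempty intersection of $C_\pi$ with a closed ball of $L^2(Q)$.

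Let $\bar u\in C_\pi$ have the state $\bar y$. Put

$$\alpha(y)=\max\{u_a,u_c+\ell y\},\qquad\beta(y)=\min\{u_b,u_d+\ell y\}.$$

The following uniform Mangasarian–Fromovitz condition is assumed throughout.

**Assumption 2.1.** $\alpha(\bar y)<\beta(\bar y)$ on $\bar Q$.

It persists for nearby data and for feasible controls close to $\bar u$ in $L^2(Q)$.

**Remark 2.2.** The assumption can often be verified in advance. Let $y_a,y_b$ be the states of $u_a,u_b$. For $\ell>0$, it follows by comparison from $u_a<u_d+\ell y_a$ and $u_c+\ell y_b<u_b$ on $\bar Q$. The first inequality is the strict form of [4, Assumption 3.2].

For $\ell<0$, it always holds if $u_c<0<u_d$ are constant, $e=0$ and $yf(y)\ge0$. Indeed, testing (1.2) with $(\bar y-u_d/|\ell|)_+$ gives $u_d+\ell\bar y\ge0$. Likewise, $u_c+\ell\bar y\le0$.

### 2.2. Lagrange multipliers

We call $\bar u$ *stationary*, and $\psi\in W_q^{2,1}(Q)$ an *adjoint state* of $\bar u$, if there are $\lambda\in\partial\|\cdot\|_{L^1}(\bar u)$ and nonnegative $\mu_a,\mu_b,\mu_c,\mu_d\in L^\infty(Q)$, each vanishing where its constraint is inactive, such that

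$$-\partial_t\psi-\Delta\psi+f'(\bar y)\psi=\bar y-y_Q+\eta,\qquad\eta:=\ell(\mu_c-\mu_d), \tag{2.2}$$

$$\sigma+\kappa\lambda+\mu_b+\mu_d-\mu_a-\mu_c=0,\qquad\sigma:=\psi+\nu(\bar u-u_Q). \tag{2.3}$$

By Assumption 2.1, $(\mu_a+\mu_c)(\mu_b+\mu_d)=0$. Hence $|\eta|\le|\ell|(|\sigma|+\kappa)$. With $\xi=\sigma-\eta/\ell$, we also obtain

$$\begin{gathered}\mu_c=(\eta/\ell)_+,\quad\mu_d=(-\eta/\ell)_+,\quad\mu_a=(\xi-\kappa)_+,\quad\mu_b=(-\xi-\kappa)_+,\\ \mu_0:=\mu_a+\mu_b+\kappa(1-|\lambda|)=\big||\xi|-\kappa\big|.\end{gathered} \tag{2.4}$$

The next result is essentially known [5, 16]. We include a proof for our setting.

**Lemma 2.3.** *If $\bar u$ is locally optimal in the sense of $L^2(Q)$, then it is stationary.*

*Proof.* Let $u_n$ minimize

$$J(u)+\tfrac12\|u-\bar u\|^2+\tfrac n2\|(u-u_d-\ell y_u)_+\|^2+\tfrac n2\|(u_c+\ell y_u-u)_+\|^2$$

over the controls $u_a\le u\le u_b$ in a small closed ball around $\bar u$. The usual penalty argument gives $u_n\to\bar u$ in $L^2(Q)$, so $y_n\to\bar y$ uniformly. For large $n$, the optimality conditions are (2.2)–(2.3), with $u_n-\bar u$ added to $\sigma$ and with

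$$\mu_{d,n}=n(u_n-u_d-\ell y_n)_+,\qquad\mu_{c,n}=n(u_c+\ell y_n-u_n)_+.$$

Since $\alpha(y_n)<\beta(y_n)$, upper and lower multipliers are never positive together. So all multipliers are bounded by $|\psi_n|+C$, and $\eta_n=a_n\psi_n+b_n$ with uniformly bounded $a_n,b_n$. Thus $\psi_n$ is bounded in $W_q^{2,1}(Q)$, and the multipliers are bounded in $L^\infty(Q)$. We pass to weak\* limits. Complementarity and the inclusion for $\lambda$ are preserved because $u_n$ converges strongly. ∎

### 2.3. Switching functions

For fixed $(x,t)$, define

$$\mathcal D(y,u)=\kappa(|u|-|\bar u|)+\sigma(u-\bar u)-\eta(y-\bar y).$$

By (2.3) and complementarity, $\mathcal D$ is the sum of $\kappa(|u|-\lambda u)$ and the four products of a multiplier and the slack of its constraint. On the polygon (1.3) we therefore have

$$\mathcal D(y,u)\ge\mu_0|u-\bar u|+(\mu_c+\mu_d)\,|u-\bar u-\ell(y-\bar y)|\ge0. \tag{2.5}$$

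Conversely, let $\psi$ solve the equation in (2.2) with some bounded $\eta$, and let $\mathcal D\ge0$ on the polygon for a.a. $(x,t)$. Then the finite-dimensional multiplier rule gives (2.3). The multipliers are bounded and measurable by (2.4), so $\bar u$ is stationary.

Let $I(\sigma,y)$ be the set of minimizers of $\kappa|u|+\sigma u$ on $[\alpha(y),\beta(y)]$, and let $H(\sigma,y)$ be the minimal value. The set $I(\sigma,y)$ consists of the single point

$$\beta(y)\ \text{ if }\sigma<-\kappa,\qquad\omega(y):=\mathbb P_{[\alpha(y),\beta(y)]}(0)\ \text{ if }|\sigma|<\kappa,\qquad\alpha(y)\ \text{ if }\sigma>\kappa.$$

At $\sigma=\pm\kappa$, it is the interval between the neighboring values. We introduce

$$\begin{aligned}w_1(y)&=u_b-u_d-\ell y,&m_1&=(-\sigma-\kappa)_+,\\ w_2(y)&=-u_d-\ell y,&m_2&=\mathbb P_{[0,2\kappa]}(\kappa-\sigma),\\ w_3(y)&=u_c+\ell y-u_a,&m_3&=(\sigma-\kappa)_+,\\ w_4(y)&=u_c+\ell y,&m_4&=\mathbb P_{[0,2\kappa]}(\kappa+\sigma),\end{aligned} \tag{2.6}$$

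and abbreviate $w_k=w_k(\bar y)$. A *switching function* of $w$ is a measurable function $\chi$ with values in $[0,1]$ that equals $1$ on $\{w>0\}$ and $0$ on $\{w<0\}$.

**Lemma 2.4.** *Let $\psi$ solve the equation in (2.2) with bounded $\eta$. Then $\psi$ is an adjoint state of $\bar u$ if and only if $\bar u\in I(\sigma,\bar y)$ and $\eta=\ell(\mu_c-\mu_d)$, where*

$$\mu_d=m_1\chi_1+m_2\chi_2,\qquad\mu_c=m_3\chi_3+m_4\chi_4 \tag{2.7}$$

*with switching functions $\chi_k$ of $w_k$. In this case, $\psi$ determines $\chi_k$ on $\{m_k>0\}$, and*

$$\mathcal D(y,u)=\big[\kappa|u|+\sigma u-H(\sigma,y)\big]+\sum_{k=1}^4m_k\big[w_k(y)_+-\chi_kw_k(y)\big]. \tag{2.8}$$

*All brackets are nonnegative on the polygon (1.3).*

*Proof.* We have $\beta(y)=u_b-w_1(y)_+$, $\alpha(y)=u_a+w_3(y)_+$ and $\omega(y)=w_4(y)_+-w_2(y)_+$. Inserting these minimizers gives

$$H(\sigma,y)=m_3u_a-m_1u_b+\sum_km_kw_k(y)_+.$$

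By Assumption 2.1, this formula holds in a neighborhood of $\bar y$. Now $\mathcal D\ge0$ means $\bar u\in I(\sigma,\bar y)$ and $\eta\in\partial_yH(\sigma,\bar y)$. The sum rule gives the representation of $\eta$, and (2.8) follows.

The two sums in (2.7) are never positive together. Indeed, $m_1m_3=m_1m_4=m_2m_3=0$, and $\chi_2\chi_4=0$ because $w_2+w_4<0$. Hence they are the multipliers (2.4).

Finally, let $m_k>0$ and $w_k=0$. For $k=1,2,3,4$, this forces $\bar u=u_b,\,0,\,u_a,\,0$, respectively. Since $w_2+w_4<0$, it happens for at most one $k$ at each point. Therefore $\eta$ determines $\chi_k$ on $\{m_k>0\}$ as a measurable function. ∎

The inclusion $\bar u\in I(\sigma,\bar y)$ is the two-phase minimum principle of [4]. It is equivalent to

$$\bar u=\mathbb P_{[\alpha(\bar y),\beta(\bar y)]}\Big(\tfrac1\nu\big[\nu u_Q-\psi-\mathbb P_{[-\kappa,\kappa]}(\nu u_Q-\psi)\big]\Big). \tag{2.9}$$

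Consequently, $\bar u,\sigma,m_k\in X$, $\bar y\in C^{2+\vartheta,1+\vartheta/2}(\bar Q)$ and $w_k\in C^1(\bar Q)$.

**Lemma 2.5.** *Let $\pi_n\to\pi$, and let $\bar u_n\to\bar u$ in $L^2(Q)$, where $\bar u_n$ is stationary for $(P_{\pi_n})$ with adjoint state $\psi_n$. For a subsequence, $\psi_n\to\psi$ and $\bar u_n\to\bar u$ in $X$, $\bar y_n\to\bar y$ in $C^1(\bar Q)$, and $\chi_{k,n}\to\chi_k$ weakly\* in $L^\infty(Q)$. The limit $\psi$ is an adjoint state of $\bar u$ with switching functions $\chi_k$.*

*Proof.* As in Lemma 2.3, $\psi_n$ is bounded in $W_q^{2,1}(Q)$, and so is $\bar y_n$. The convergences follow from the compact embedding in $X$, from (2.9) and (2.1), and from the Schauder estimate. The relations (2.2), (2.7) and (2.9) pass to the limit. ∎

Finally, test (2.2) with $y-\bar y$, where $y=y_u$, and apply Taylor's formula to $f$. With some $\tilde y$ between $y$ and $\bar y$, we obtain

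$$J(u)-J(\bar u)=\iint_Q\Big(\frac12\big(1-\psi f''(\tilde y)\big)(y-\bar y)^2+\frac\nu2(u-\bar u)^2+\mathcal D(y,u)\Big)\,dx\,dt. \tag{2.10}$$

## 3. Second order conditions and stability of optimal controls

### 3.1. The main theorem

From now on, $\bar u$ is stationary for reference data $\bar\pi$. For $v\in L^2(Q)$, let $z_v$ solve $\partial_tz-\Delta z+f'(\bar y)z=v$. To each adjoint state $\psi$ we associate the Hessian of the Lagrangian and the subspace of the strongly active constraints:

$$\mathcal A_\psi(v)=\iint_Q\big((1-\psi f''(\bar y))z_v^2+\nu v^2\big)\,dx\,dt,$$

$$V_\psi=\{v\in L^2(Q):\ \mu_0v=0,\ \ (\mu_c+\mu_d)(v-\ell z_v)=0\ \text{ a.e.}\}.$$

For $z\in H^1(Q)$ and bounded $\chi$, the product

$$z^2D\chi:=D(\chi z^2)-2\chi z\nabla z$$

is a well-defined distribution. With the open sets $O_k=Q\cap\{m_k>0\}$, we put

$$\mathcal K_\psi(z)=\ell^2\sum_{k=1}^4\int_{O_k}\frac{m_k}{|\nabla w_k|}\,d|z^2D\chi_k|\ \in[0,\infty]. \tag{3.1}$$

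Here $1/0=\infty$, and an integral is infinite if $z^2D\chi_k$ is not a Radon measure on $O_k$.

By the Gauss formula, the part of the $k$-th integral over $\{\nabla w_k\ne0\}$ is

$$\int_{O_k\cap\{w_k=0,\ \nabla w_k\ne0\}}\frac{m_kz^2}{|\nabla w_k|}\,d\mathcal H^N. \tag{3.2}$$

By (2.7), $m_k$ is the jump of a multiplier across this surface. The set $\{\nabla w_k=0\}$ contributes either zero or infinity.

Let $B_R$ be the closed ball of radius $R$ around $\bar u$ in $L^2(Q)$.

**Definition 3.1.** The control $\bar u$ is *Lipschitz stable with constant $L>0$* if there are $R>0$ and an open neighborhood $\mathcal U$ of $\bar\pi$ with the following properties. For each $\pi\in\mathcal U$, problem $(P_\pi)$ has exactly one stationary control $u_\pi$ in $B_R$. This control minimizes $J_\pi$ on $C_\pi\cap B_R$. The associated states satisfy

$$\|y_\pi-y_{\pi'}\|\le L\|y_Q-y_Q'\|$$

whenever $\pi,\pi'\in\mathcal U$ differ only in the desired state.

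**Assumption 3.2.** If $\kappa>0$, then the reference bounds $u_c,u_d$ belong to $C^2(\bar Q)$, and both functions $c=-u_c/\ell$ and $c=-u_d/\ell$ satisfy

$$\partial_tc-\Delta c+f(c)\ne e$$

at all points of $\bar Q$ where $\bar y=c$.

For $\kappa=0$, nothing is assumed. For $\kappa>0$, the inequality holds on all of $\bar Q$ if, for instance, $u_c,u_d$ are nonzero constants, $e=0$, and $f$ vanishes only at the origin. It does not restrict the overlap of control and mixed constraints.

**Theorem 3.3 (Characterization of stability).** *Let $\bar u$ be stationary, and let Assumptions 2.1 and 3.2 hold. The following statements are equivalent.*

*(i) For every adjoint state $\psi$ of $\bar u$,*

$$\mathcal A_\psi(v)+\mathcal K_\psi(z_v)>0\qquad\forall v\in V_\psi\setminus\{0\}.$$

*(ii) There are $R,c_0>0$ and a neighborhood $\mathcal U$ of $\bar\pi$ such that each $(P_\pi)$, $\pi\in\mathcal U$, has a stationary control in $B_R$, and every such control $u_\pi$ satisfies*

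$$J_\pi(u)\ge J_\pi(u_\pi)+\tfrac{c_0}2\|u-u_\pi\|^2\qquad\forall u\in C_\pi\cap B_R.$$

*(iii) The control $\bar u$ is Lipschitz stable.*

*If they hold, the infimum of the constants $L$ in Definition 3.1 is*

$$L^*=\sup_\psi\ \sup_{v\in V_\psi\setminus\{0\}}\frac{\|z_v\|^2}{\mathcal A_\psi(v)+\mathcal K_\psi(z_v)}\qquad(\sup\emptyset:=0).$$

The implications (i)⇒(ii)⇒(iii) do not use Assumption 3.2. We do not know whether it can be dropped from the converse. The converse is the following result, whose proof is postponed to Section 4.

**Proposition 3.4.** *Under the assumptions of Theorem 3.3, let $\bar u$ be Lipschitz stable with constant $L$. Then $\mathcal A_\psi(v)+\mathcal K_\psi(z_v)\ge\|z_v\|^2/L$ for all adjoint states $\psi$ and all $v\in V_\psi$.*

### 3.2. Proof of Theorem 3.3

*Step 1: Uniform growth.* Let $\gamma\ge0$ be such that

$$\mathcal A_\psi(v)+\mathcal K_\psi(z_v)>\gamma\|z_v\|^2\qquad\forall\psi,\ \forall v\in V_\psi\setminus\{0\}. \tag{3.3}$$

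We claim that, for suitable $R,c_0,\mathcal U$, all stationary $u_\pi\in B_R$ and all $u\in C_\pi\cap B_R$ satisfy

$$J_\pi(u)\ge J_\pi(u_\pi)+\tfrac\gamma2\|y_u-y_\pi\|^2+\tfrac{c_0}2\|u-u_\pi\|^2. \tag{3.4}$$

Otherwise, (3.4) fails with $c_0=1/n$ for some $\pi_n\to\bar\pi$, stationary $\bar u_n\to\bar u$, and feasible $u_n\to\bar u$. Set

$$\rho_n=\|u_n-\bar u_n\|,\qquad v_n=(u_n-\bar u_n)/\rho_n,\qquad z_n=(y_n-\bar y_n)/\rho_n.$$

For a subsequence, the conclusions of Lemma 2.5 hold, $v_n\rightharpoonup v$ in $L^2(Q)$, and $z_n\rightharpoonup z=z_v$ in $W_2^{2,1}(Q)$. By (2.10),

$$\iint_Q\big(1-\gamma-\psi_nf''(\tilde y_n)\big)z_n^2+\nu+\frac2{\rho_n^2}\iint_Q\mathcal D_n(y_n,u_n)<\frac1n. \tag{3.5}$$

Thus $\iint_Q\mathcal D_n=O(\rho_n^2)$. We have $m_{k,n}\to m_k$ uniformly and $w_{k,n}\to w_k$ in $C^1(\bar Q)$. In view of (2.8), Lemma 5.1 applies on each $O_k$, with $\pm\ell z_n$ in place of $z_n$. Approximating $m_k$ strictly from below by compactly supported functions, we get

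$$\liminf_{n\to\infty}\frac2{\rho_n^2}\iint_Q\mathcal D_n\ge\mathcal K_\psi(z).$$

Next we show $v\in V_\psi$. Almost everywhere on $\{z=0\}$ we have $\partial_tz=\Delta z=0$, hence $v=0$. On $\{z\ne0\}$, Lemma 5.1 and (2.7) give $\eta_n\to\eta$ in measure. By (2.4), the uniformly bounded multipliers converge strongly in $L^2$ on this set. By (2.5), the functions $\mu_{0,n}v_n$ and $(\mu_{c,n}+\mu_{d,n})(v_n-\ell z_n)$ tend to zero in $L^1(Q)$. Hence $v\in V_\psi$.

Now (3.5) yields

$$\mathcal A_\psi(v)+\mathcal K_\psi(z)-\gamma\|z\|^2+\nu(1-\|v\|^2)\le0.$$

Since $\|v\|\le1$, this contradicts (3.3) if $v\ne0$, and $\nu>0$ if $v=0$.

*Step 2: (i)⇒(ii).* Step 1 applies with $\gamma=0$, so only existence remains to be shown. For the data $\pi$, solve (1.2) with the feedback $u=\mathbb P_{[\alpha(y),\beta(y)]}(\bar u)$. As $\pi\to\bar\pi$, the state and the control converge uniformly to $\bar y$ and $\bar u$. By Assumption 2.1, this control is feasible for $\pi$ near $\bar\pi$.

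Let $u_\pi$ minimize $J_\pi$ on $C_\pi\cap B_R$. Then $\limsup J_\pi(u_\pi)\le J_{\bar\pi}(\bar u)$. By (3.4) for $\bar\pi$, every weak limit of $u_\pi$ equals $\bar u$. Since the values converge and $\nu>0$, the convergence is strong. So $u_\pi$ is interior to $B_R$ for $\pi$ near $\bar\pi$, and it is stationary by Lemma 2.3.

*Step 3: Conclusion.* Inequality (3.4) implies that $u_\pi$ is unique and minimal. If $\pi,\pi'$ differ only in the desired state, adding (3.4) for both problems gives

$$\gamma\|y_\pi-y_{\pi'}\|^2+c_0\|u_\pi-u_{\pi'}\|^2\le(y_Q-y_Q',\,y_\pi-y_{\pi'}). \tag{3.6}$$

Since $\|y_\pi-y_{\pi'}\|\le C\|u_\pi-u_{\pi'}\|$, the case $\gamma=0$ proves (ii)⇒(iii). As $z_v\ne0$ for $v\ne0$, Proposition 3.4 proves (iii)⇒(i) and $L\ge L^*$. Finally, for $L>L^*$, condition (3.3) holds with $\gamma=1/L$. Then (3.6) gives stability with constant $L$. ∎

**Remark 3.5.** The same addition shows that, under (i),

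$$\|u_\pi-u_{\pi'}\|\le C\big(\|y_Q-y_Q'\|+\|u_Q-u_Q'\|+|\kappa-\kappa'|\big)$$

if $\pi,\pi'\in\mathcal U$ have the same bounds and the same source $e$. No Lipschitz estimate with respect to the bounds or to $e$ is claimed.

### 3.3. A stable solution with an indefinite Hessian

Let $\ell=\nu=1$, $u_Q=e=0$, $\kappa>0$, $(u_a,u_b,u_c,u_d)=(-20,2,-30,1)$, and

$$f(y)=y+\int_0^y\frac{ds}{1+(s+1)_+^2}.$$

Then $1\le f'\le2$. Moreover, $f''=0$ on $(-\infty,-1]$ and $-1\le f''<0$ on $(-1,\infty)$. Put $p(t)=-\min\{10,200(1-t)_+\}$, and define functions of $t$ alone by

$$\bar y'+f(\bar y)=\bar u:=\min\{p,1+\bar y\},\qquad\bar y(0)=0.$$

By comparison, $-10\le\bar y\le0$. On $[0,0.95]$ we have $\bar u=-10$ and $\bar y\le-5(1-\exp(-2t))$. Since $\bar y'\le20$, it follows that $\bar y\le-2$ on $[\frac12,1]$. For $t\ge1$, we have $\bar y'\ge1$ as long as $\bar y\le-1$. So $\bar y$ reaches $-1$ at some $t_0>1$, with $1\le\bar y'(t_0)\le2$. Afterwards, $\bar u=0$ and $-1<\bar y<0$. Let $T=t_0+1$ and

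$$\psi=\kappa-p\ \text{ on }[0,1],\qquad\psi=\kappa\frac{t_0-t}{t_0-1}\ \text{ on }[1,t_0],\qquad\psi=-\kappa(t-t_0)(T-t)\ \text{ on }[t_0,T].$$

Then (2.9) holds. Define $\eta$ by (2.7) and $y_Q\in L^\infty(Q)$ by (2.2). The control $\bar u$ is stationary, and both assumptions hold.

The adjoint state is unique. Indeed, (2.3) forces $\eta=\sigma+\kappa\operatorname{sign}\bar u$ a.e. on $\{\bar u=1+\bar y\}$, and $\eta=0$ elsewhere. So (2.2) is a linear equation for $\psi$.

Let $v\in V_\psi$ and $z=z_v$. For $t\le t_0$, we have $\psi f''(\bar y)\le0$. For $t>t_0$, we have $|\psi f''(\bar y)|\le\kappa/4$ and $v=0$, hence $\|z(t)\|_{L^2(\Omega)}\le\|z(t_0)\|_{L^2(\Omega)}$. Since $m_2=\kappa$ at $t=t_0$, formula (3.2) gives

$$\mathcal A_\psi(v)+\mathcal K_\psi(z)\ge\|v\|^2+\Big(\frac\kappa2-\frac\kappa4\Big)\|z(t_0)\|_{L^2(\Omega)}^2.$$

By Theorem 3.3, $\bar u$ is a Lipschitz stable strict local solution.

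Now take $v=1$ for $\frac12<t<\frac34$, $v=z_v$ on $\{\bar u=1+\bar y\}$, and $v=0$ elsewhere. This direction is tangent to the active constraint and vanishes a.e. where $\bar u=0$. It is therefore critical, and it does not depend on $\kappa$. We have $z_v=0$ for $t\le\frac12$ and $z_v>0$ afterwards, while $f''(\bar y)=0$ on $[\frac12,t_0]$. Hence

$$\mathcal A_\psi(v)=C_1-C_2\kappa$$

with $C_1,C_2>0$ independent of $\kappa$. This is negative for large $\kappa$. Only one constraint is ever active here, so the effect comes from its interaction with the sparsity term.

## 4. Necessity of the second order condition

In this section we prove Proposition 3.4. Let $L,R,\mathcal U$ be as in Definition 3.1.

### 4.1. Preliminaries

**Lemma 4.1.** *Let $\pi\in\mathcal U$ and $\phi\in L^\infty(Q)$. For small $\rho>0$ and all $u\in C_\pi\cap B_R$,*

$$J_\pi(u)-J_\pi(u_\pi)\ge\rho(\phi,y_u-y_\pi)-\tfrac L2\rho^2\|\phi\|^2.$$

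*Proof.* The function

$$j(\rho)=\min_{u\in C_\pi\cap B_R}\{J_\pi(u)-\rho(\phi,y_u-y_\pi)\}$$

is concave. For small $\rho$, the minimum is attained by the solution for the desired state $y_Q+\rho\phi$. If $y^\rho$ is its state, then $-(\phi,y^\rho-y_\pi)$ is a supergradient of $j$ at $\rho$. It is at least $-L\rho\|\phi\|^2$. Integration gives $j(\rho)\ge j(0)-\frac L2\rho^2\|\phi\|^2$. ∎

Fix an adjoint state $\psi$ and $v\in V_\psi$, and put $z=z_v$. We may assume $\mathcal K_\psi(z)<\infty$. By (2.4) and (2.7), the following holds almost everywhere:

$$\begin{aligned}v&=\ell z&&\text{if }m_k\chi_k>0\text{ for some }k,\\ v&=0&&\text{if }m_k(1-\chi_k)>0\text{ for }k=1\text{ or }k=3,\\ v&=0&&\text{if }|\sigma|<\kappa\text{ and }\chi_2=\chi_4=0.\end{aligned} \tag{4.1}$$

Indeed, in the second case $w_{k+1}<w_k\le0$, so $\mu_0=m_k(1-\chi_k)$. In the third case, $\mu_0=\kappa-|\sigma|$.

For $k=2,4$, we have $\bar u=0$ on $\{m_k>0,\ w_k=0\}$. By (1.2) and Assumption 3.2, $\partial_tw_k-\Delta w_k\ne0$ there. So Lemma 5.3 applies on compact subsets of $\{m_k>0\}\subset\bar Q$. In particular, $\{m_k>0,\ w_k=0\}$ is a null set. Together with (4.1), this gives

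$$z=v=0\quad\text{a.e. on }\{m_k>0,\ 0<\chi_k<1\},\qquad k=1,\dots,4. \tag{4.2}$$

### 4.2. Construction of perturbed problems

We construct data $\hat\pi$ for which $\bar y$ is again the state of a stationary control. They depend on small numbers $\varepsilon,\tau,r\in(0,\frac12)$, chosen in this order, and on a shift $s\in(-1,1)$. If $\kappa>0$, let $\varepsilon\le\kappa/2$. All convergences as $r\to0$ will be uniform in $s$.

*Switching functions.* Choose $\chi_k^\varepsilon$ with values in $\{0,1\}$ that differ from $\chi_k$ only on $\{0<\chi_k<1\}$ and converge weakly\* to $\chi_k$ as $\varepsilon\to0$. They are switching functions of $w_k$. By (4.2), the relations (4.1) and the measures $z^2D\chi_k$ on $O_k$ are unchanged if $\chi_k$ is replaced by $\chi_k^\varepsilon$.

*Weights.* Let $\Theta$ be the continuous function that equals $\pm\kappa$ on $[\pm\kappa-\varepsilon,\pm\kappa+\varepsilon]$, is affine between these intervals, and has slope one outside. Put $\hat\sigma=\Theta(\sigma)$, and define $\hat m_k$ by (2.6) with $\hat\sigma$ in place of $\sigma$. Then

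$$\hat m_k\le(1+C\varepsilon)\,m_k\mathbf 1_{K_k},\qquad K_k:=\{m_k\ge\varepsilon\}\subset\bar Q. \tag{4.3}$$

*Bounds.* We use two different scales:

$$r_1=r_3=r,\qquad r_2=r_4=r^2,\qquad\delta_k=\tau r_k.$$

Let $\tilde\chi_k$ be the mollification of $\chi_k^\varepsilon$ at the scale $r_k$ from Lemma 5.2, and put

$$W_k=w_k+2\delta_k(2\tilde\chi_k-1),\qquad\hat w_k=W_k-s\delta_k,\qquad\hat\chi_k=\mathbf 1_{\{\hat w_k>0\}}.$$

There are unique bounds $\hat u_a,\dots,\hat u_d$ for which (2.6), evaluated at $\bar y$, gives $\hat w_k$. Their distance from the reference bounds is $O(\tau)$ in $C^1(\bar Q)$ and $O(r)$ in $C(\bar Q)$. Hence it tends to zero in $X$ as $r\to0$. We discard the countably many $s$ for which some set $\{\hat w_k=0\}$ has positive measure. Define

$$\Lambda_k=K_k\cap\{|\tilde\chi_k-\chi_k^\varepsilon|\ge\tfrac14\}\cap\{|w_k|\le3\delta_k\}.$$

These sets do not depend on $s$. By construction,

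$$|W_k|>\delta_k\quad\text{and}\quad\hat\chi_k=\chi_k^\varepsilon\qquad\text{on }K_k\setminus\Lambda_k. \tag{4.4}$$

By Lemma 5.2,

$$|\Lambda_k|\to0\quad\text{and}\quad\iint_{\Lambda_k}z^2=O(r_k)\qquad\text{as }r\to0. \tag{4.5}$$

*Control.* Let $\hat I$ be the set of minimizers for the new bounds. It is single-valued for $\sigma'\ne\pm\kappa$, so we can define

$$a^-(y)=\frac1\varepsilon\int_\sigma^{\sigma+\varepsilon}\hat I(\sigma',y)\,d\sigma',\qquad a^+(y)=\frac1\varepsilon\int_{\sigma-\varepsilon}^\sigma\hat I(\sigma',y)\,d\sigma'.$$

For $y$ near $\bar y$, the description of $I$ in Section 2.3 gives

$$\hat I(\sigma,y)\subset[a^-(y),a^+(y)]\subset\hat I(\hat\sigma,y). \tag{4.6}$$

Put $F(y,u)=\mathbb P_{[a^-(y),a^+(y)]}(u)$ and

$$\hat u=(1-2\varepsilon)F(\bar y,\bar u)+\varepsilon\big(a^-(\bar y)+a^+(\bar y)\big).$$

Then $\hat u$ lies in $[a^-(\bar y),a^+(\bar y)]$. It lies in the interior wherever this interval is not a point.

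*Remaining data.* Define $\hat\eta$ by (2.7) from $\hat m_k$ and $\hat\chi_k$. Let $\hat\psi$ solve (2.2) with $\hat\eta$ in place of $\eta$. Keep $y_Q$ and $\kappa$, and set

$$\hat e=e+\bar u-\hat u,\qquad\hat u_Q=\hat u+(\hat\psi-\hat\sigma)/\nu.$$

For these data $\hat\pi$, the control $\hat u$ has the state $\bar y$. By (4.6) and Lemma 2.4, it is stationary with adjoint state $\hat\psi$.

Let $r\to0$ and then $\varepsilon\to0$. In the first limit, $F(\bar y,\bar u)\to\bar u$ in $X$ by (2.1) and (4.6). The functions $\Theta$ and $\varepsilon a^\pm$ are locally Lipschitz in their arguments, uniformly in $\varepsilon$. So (2.1) gives $\hat\sigma\to\sigma$ and $\hat u\to\bar u$ in $X$. By (4.3)–(4.5), $\hat\eta\to\eta$ weakly\*, hence $\hat\psi\to\psi$ in $X$.

Thus, for sufficiently small $\varepsilon,\tau,r$, we have $\hat\pi\in\mathcal U$, and $\hat u$ is interior to $B_R$. By Definition 3.1, $\hat u=u_{\hat\pi}$.

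### 4.3. Comparison controls

Choose $h\in L^\infty(Q)$ with $\|h-v\|\le r^2$. For a.a. $(x,t)$, the function $F$ is differentiable at $(\bar y,\hat u)$. Its derivative in a direction $(z,h)$ is

$$F'(z,h)=\begin{cases}\ell\hat\chi_1z,&\sigma\le-\kappa-\varepsilon,\\ \ell\hat\chi_2z+(1-\hat\chi_2)h,&|\sigma+\kappa|<\varepsilon,\\ \ell(\hat\chi_2+\hat\chi_4)z,&|\sigma|\le\kappa-\varepsilon,\\ \ell\hat\chi_4z+(1-\hat\chi_4)h,&|\sigma-\kappa|<\varepsilon,\\ \ell\hat\chi_3z,&\sigma\ge\kappa+\varepsilon.\end{cases} \tag{4.7}$$

If $\kappa=0$, the three middle lines are replaced by $F'(z,h)=h$ for $|\sigma|<\varepsilon$.

For the data $\hat\pi$, solve (1.2) with the feedback $u_\rho=F(y_\rho,\hat u+\rho h)$. Then $\|y_\rho-\bar y\|_{L^\infty}\le C\rho$. By (4.6), $u_\rho$ is feasible for small $\rho$, and the first bracket in (2.8) vanishes for it.

The quotients $z_\rho=(y_\rho-\bar y)/\rho$ are bounded in $W_q^{2,1}(Q)$. By compactness and dominated convergence, $z_\rho\to\hat z$ uniformly and $(u_\rho-\hat u)/\rho\to\hat v$ in $L^2(Q)$, where $\hat z$ is the unique solution of

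$$\partial_t\hat z-\Delta\hat z+f'(\bar y)\hat z=\hat v:=F'(\hat z,h).$$

**Lemma 4.2.** *Fix $\varepsilon$ and $\tau$. There are functions $\zeta$, independent of $s$, such that $|\hat z-z|\le\zeta-r^2$ and, as $r\to0$,*

$$\|\zeta\|\to0,\qquad\|\hat v-v\|\to0,\qquad\iint_{\Lambda_k}\zeta^2=o(r_k),\quad k=1,\dots,4.$$

*Proof.* Each $\hat\chi_k$ occurs in (4.7) only at points of $K_k$. Comparing (4.7) with (4.1) and using (4.4), we obtain $|F'(z,h)-v|\le g:=g_1+g_2+g_3$, where

$$g_1=|\ell z|\mathbf 1_{\Lambda_1\cup\Lambda_3},\qquad g_2=(|\ell z|+|v|)\mathbf 1_{\Lambda_2\cup\Lambda_4},\qquad g_3=|h-v|.$$

Let $S$ be the solution operator of $\partial_t-\Delta-C_0$ with $C_0=\|f'(\bar y)\|_{L^\infty}+|\ell|$. The comparison principle gives $|\hat z-z|\le Sg$. Put $\zeta=Sg+r^2$. Since $\|g\|\to0$, we have $\|\zeta\|_{H^1(Q)}\to0$ and $\hat v\to v$.

Let $E=L^2(0,T;H^1(\Omega))$. By (4.5), $r^{-1/2}g_1$ is bounded in $L^2(Q)$ and is supported on sets of vanishing measure. So it tends weakly to zero. As $S:L^2(Q)\to E$ is compact, $\|Sg_1\|_E=o(r^{1/2})$. Lemma 5.3 gives $\|Sg_2\|_E\le Cr^{1/2}\|g_2\|=o(r^{1/2})$. Consequently,

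$$\|\zeta\|_E=o(r^{1/2}).$$

This proves the claim for $k=1,3$. For $k=2,4$, Lemma 5.3 yields

$$\|\zeta\|_{L^2(\Lambda_k)}\le C\big(r\|\zeta\|_{H^1(Q)}+r^{1/2}\|\zeta\|_E\big)=o(r).\qquad∎$$

### 4.4. Proof of Proposition 3.4

For real $a,d$, let $b(a,d)=(|d|-|a|)_+$ if $ad<0$, and $b(a,d)=0$ otherwise. For $u_\rho$, the $k$-th bracket of the sum in (2.8) equals $b(\hat w_k,\rho\ell_kz_\rho)$, where $\ell_k=\partial_yw_k=\pm\ell$. For fixed $s$ and small $\rho$, Lemma 4.2 gives $|z_\rho-z|\le\zeta$. The bracket is then at most $b_{k,\rho}(W_k-s\delta_k)$, where

$$b_{k,\rho}(a):=\max_{|d-z|\le\zeta}b(a,\rho\ell_kd).$$

This function does not depend on $s$. It vanishes for $|a|>\rho|\ell|(|z|+\zeta)$, and

$$\int_{\mathbb R}b_{k,\rho}(a)\,da=\frac{\rho^2\ell^2}2\big((\zeta+z)_+^2+(\zeta-z)_+^2\big)\le\frac{\rho^2\ell^2}2(|z|+2\zeta)^2. \tag{4.8}$$

Apply Lemma 4.1 to $\hat\pi$ with $\phi=\hat z/L$ and $u=u_\rho$. Insert (2.10), multiply by $2/\rho^2$, and let $\rho\to0$ along a fixed sequence. We get

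$$\frac{\|\hat z\|^2}L\le\iint_Q\big((1-\hat\psi f''(\bar y))\hat z^2+\nu\hat v^2\big)+\liminf_{\rho\to0}\sum_k\frac2{\rho^2}\iint_Q\hat m_k\,b_{k,\rho}(W_k-s\delta_k).$$

Take the mean value over $s\in(-1,1)$. By Fatou's lemma, (4.8), dominated convergence and (4.3), the mean value of the last term is at most

$$(1+C\varepsilon)\,\ell^2\sum_k\frac1{2\delta_k}\iint_{K_k\cap\{|W_k|\le\delta_k\}}m_k(|z|+2\zeta)^2.$$

By (4.4), the domain of integration is contained in $\Lambda_k$. By (4.5), Lemma 4.2 and the Cauchy–Schwarz inequality, the terms containing $\zeta$ vanish as $r\to0$.

Let $r\to0$ and then $\tau\to0$. Lemma 5.2 bounds the upper limit of the remaining expression by $(1+C\varepsilon)\mathcal K_\psi(z)$. Finally, let $\varepsilon\to0$. Since $\hat z\to z$ and $\hat v\to v$ in $L^2(Q)$, and $\hat\psi\to\psi$ uniformly, we arrive at

$$\|z\|^2/L\le\mathcal A_\psi(v)+\mathcal K_\psi(z).\qquad∎$$

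## 5. Appendix – Three lemmas on level sets

The results of this section do not refer to the control problem.

### 5.1. A lower estimate

**Lemma 5.1.** *Let $O\subset Q$ be open, $w_n\to w$ in $C^1(\bar Q)$, $z_n\rightharpoonup z$ in $H^1(Q)$, and $0<\rho_n\to0$. Let $\chi_n$ be switching functions of $w_n$ with $\chi_n\to\chi$ weakly\*. Put*

$$b_n=(w_n+\rho_nz_n)_+-\chi_n(w_n+\rho_nz_n),$$

*and assume that $\rho_n^{-2}b_n$ is bounded in $L^1_{\rm loc}(O)$. Then $\chi_n\to\chi$ in measure on $O\cap\{z\ne0\}$, and $z^2D\chi$ is a Radon measure on $O$. For all nonnegative $\phi\in C_c(O)$,*

$$\liminf_{n\to\infty}\frac2{\rho_n^2}\iint_O\phi\,b_n\ge\int_O\frac\phi{|\nabla w|}\,d|z^2D\chi|.$$

*Proof.* We have $0\le b_n/\rho_n\le|z_n|$, $z_n\to z$ in $L^2(Q)$, and $b_n/\rho_n\to0$ in $L^1_{\rm loc}(O)$. Hence $b_n/\rho_n\to0$ in $L^2_{\rm loc}(O)$. Consider

$$G_n=\rho_n^{-2}\big[(w_n+\rho_nz_n)_+^2-(w_n)_+^2-2\rho_n(w_n)_+z_n\big]\in W^{1,1}(Q).$$

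Since $(w_n)_+=\chi_nw_n$ and $\nabla(w_n)_+=\chi_n\nabla w_n$ a.e., we find

$$G_n=\chi_nz_n^2+\rho_n^{-2}(w_n+\rho_nz_n)b_n,$$

$$\nabla G_n=2\rho_n^{-2}b_n\nabla w_n+2(\chi_nz_n+b_n/\rho_n)\nabla z_n. \tag{5.1}$$

Where $b_n\ne0$, we have $|w_n+\rho_nz_n|\le\rho_n|z_n|$. So $G_n-\chi_nz^2\to0$ in $L^1_{\rm loc}(O)$. By (5.1), $G_n$ is bounded in $W^{1,1}_{\rm loc}(O)$, hence relatively compact in $L^1_{\rm loc}(O)$. Therefore $\chi_nz^2$ converges strongly to its weak limit $\chi z^2$. This proves the first assertion. It also gives $\chi_nz_n\to\chi z$ in $L^2_{\rm loc}(O)$.

Take a subsequence that realizes the lower limit and along which $2\rho_n^{-2}b_n$ converges weakly\* to a Radon measure $\mathfrak n\ge0$ on $O$. Passing to the limit in (5.1) gives $z^2D\chi=\nabla w\,\mathfrak n$. Thus the right-hand side of the claimed inequality equals

$$\int_{\{\nabla w\ne0\}}\phi\,d\mathfrak n\le\int_O\phi\,d\mathfrak n.\qquad∎$$

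### 5.2. Attainment of the lower estimate

**Lemma 5.2.** *Let $w\in C^1(\bar Q)$, and let $\chi$ be a switching function of $w$ with values in $\{0,1\}$. Let $m\in C(\bar Q)$ be nonnegative, $O=Q\cap\{m>0\}$, and let $K\subset\{m>0\}\subset\bar Q$ be compact. Assume that $z\in H^1(Q)$ satisfies*

$$\mathcal K:=\int_O\frac m{|\nabla w|}\,d|z^2D\chi|<\infty.$$

*For small $r$ there are smooth functions $\chi_r:\bar Q\to[0,1]$ such that $\chi_r\to\chi$ in $L^1(Q)$, $|\nabla\chi_r|\le C/r$ with $C$ depending only on $Q$, and*

$$\iint_Kz^2|\chi_r-\chi|=O(r).$$

*Moreover, $W=w+2\tau r(2\chi_r-1)$ satisfies*

$$\limsup_{\tau\to0}\ \limsup_{r\to0}\ \frac1{2\tau r}\iint_{K\cap\{|W|\le\tau r\}}mz^2\le\mathcal K. \tag{5.2}$$

*Proof.* *(i) Mollification.* The cylinder $Q$ is a Lipschitz domain. Hence there are a finite smooth partition of unity $(\phi_j)$ on $\bar Q$ and open subsets $U_j$ of the unit ball such that $p+rh\in Q$ for all $p\in\bar Q\cap\operatorname{supp}\phi_j$, $h\in U_j$ and $0<r\le r_0$. With smooth probability densities $\varrho_j$ supported in $U_j$, put

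$$\chi_r(p)=\sum_j\phi_j(p)\int\varrho_j(h)\chi(p+rh)\,dh.$$

The convergence and the gradient bound are standard.

Write $g=z^2\in W^{1,1}(Q)$ and $\mathfrak m=z^2D\chi$. The measure $|\mathfrak m|$ is finite on the intersection of $Q$ with a neighborhood of $K$. We claim that, for every compact $K'\subset K$,

$$\limsup_{r\to0}\frac1r\iint_{K'}z^2|\chi_r-\chi|\le|\mathfrak m|(K'\cap Q). \tag{5.3}$$

For $p'=p+rh$, we have

$$g(p)\big(\chi(p')-\chi(p)\big)=\big[(g\chi)(p')-(g\chi)(p)\big]-\chi(p')\big[g(p')-g(p)\big].$$

Express both differences by integration along the segment from $p$ to $p'$, using $D(g\chi)=\chi\nabla g+\mathfrak m$. The $L^1$-norm of the left-hand side on $K'\cap\operatorname{supp}\phi_j$ is then at most

$$r\,|\mathfrak m|\big(Q\cap\{\operatorname{dist}(\cdot,K')\le r\}\big)+r\sup_{|h'|\le r}\iint_Q|\nabla g|\,|\chi-\chi(\cdot+h')|,$$

where $\chi$ is extended by zero. The supremum tends to zero, since $\chi$ is bounded and its translates converge in measure. This proves (5.3), and with it the $O(r)$ estimate.

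*(ii) The degenerate part.* Fix a large number $M$. Choose an open set $U$ with compact closure in $O\cap\{|\nabla w|>M\tau\}$, so large that

$$|\mathfrak m|(Q\cap K\setminus U)\le|\mathfrak m|(Q\cap K\cap\{|\nabla w|\le M\tau\})+\tau^2.$$

The right-hand side is $o(\tau)$, because $1/|\nabla w|$ is $|\mathfrak m|$-integrable on $Q\cap K$. On $\{|W|\le\tau r\}$, we have $|\chi_r-\chi|\ge\frac14$. By (5.3), the set $K\setminus U$ contributes at most

$$2\tau^{-1}\|m\|_{L^\infty}\,|\mathfrak m|(Q\cap K\setminus U)$$

to the inner upper limit in (5.2). This tends to zero with $\tau$.

*(iii) The regular part.* Cover $\bar U$ by finitely many boxes in $O$, on each of which some coordinate derivative satisfies $|\partial_iw|\ge M\tau/\sqrt{N+1}$. Choose subordinate continuous cut-off functions $\phi\ge0$ whose sum is at most one and equals one on $\bar U$. On such a box, $|\partial_iW|\ge(1-C/M)|\partial_iw|$.

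On almost every line in the $i$-th direction, $z$ is continuous. The substitution $a=W$ shows that the upper limit of

$$\frac1{2\tau r}\int_{\{|W|\le\tau r\}}\phi\,mz^2$$

along the line is at most $(1-C/M)^{-1}\phi\,mz^2/|\partial_iw|$, evaluated at the zero of $w$. It is zero if there is no such point. For fixed $\tau$, these line integrals are bounded by a constant times the squared $H^1$-norm of $z$ on the line. So we may integrate the upper limits over all lines.

By (3.2), the set $\bar U$ contributes at most $(1-C/M)^{-1}\mathcal K$. Since $M$ is arbitrary, (5.2) follows. ∎

### 5.3. Thin layers

Let $E=L^2(0,T;H^1(\Omega))$, and let $S$ be the solution operator of $\partial_t-\Delta-C_0$.

**Lemma 5.3.** *Let $w\in C^1(\bar Q)$ have continuous second derivatives in $x$ on $\bar Q$. Let $K\subset\bar Q$ be compact, and assume $\partial_tw-\Delta w\ne0$ on $K\cap\{w=0\}$. For small $r$, the set $A=K\cap\{|w|\le3r^2\}$ satisfies*

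$$\|\zeta\|_{L^2(A)}\le C\big(r\|\zeta\|_{H^1(Q)}+r^{1/2}\|\zeta\|_E\big),\qquad\|S(g\mathbf 1_A)\|_E\le Cr^{1/2}\|g\|$$

*for all $\zeta\in H^1(Q)$ and $g\in L^2(Q)$. In particular, $|A|\to0$ as $r\to0$.*

*Proof.* Extend $w$ and $\zeta$ across $\Gamma$ by a standard extension operator. Cover $K\cap\{w=0\}$ by finitely many relatively open boxes of $\mathbb R^N\times[0,T]$, on each of which either $|\partial_tw|$ or some $|\partial_{x_i}^2w|$ is bounded away from zero. For small $r$, these boxes cover $A$.

In a box of the first kind, $A$ meets each line in the $t$-direction in a set of length at most $Cr^2$. In a box of the second kind, it meets each line in the $x_i$-direction in a set of length at most $Cr$. The one-dimensional embedding $H^1\subset L^\infty$ gives a partition $A=A'\cup A''$ with

$$\|\zeta\|_{L^2(A')}\le Cr\|\zeta\|_{H^1(Q)},\qquad\|\zeta\|_{L^2(A'')}\le Cr^{1/2}\|\zeta\|_E.$$

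This proves the first estimate.

The operators $S:E^*\to E$ and $S^*:L^2(Q)\to H^1(Q)$ are bounded. By duality,

$$\|S(g\mathbf 1_{A''})\|_E\le Cr^{1/2}\|g\|,\qquad\|S(g\mathbf 1_{A'})\|\le Cr\|g\|.$$

Finally, $\zeta=S(g\mathbf 1_{A'})$ satisfies $\|\nabla_x\zeta\|^2\le\|\zeta\|\,\|\Delta\zeta\|\le Cr\|g\|^2$. The second estimate follows. ∎

## References

[1] W. Alt, R. Griesse, N. Metla and A. Rösch, Lipschitz stability for elliptic optimal control problems with mixed control-state constraints, *Optimization*, 59 (2010), 833–849.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] E. Casas, R. Herzog and G. Wachsmuth, Optimality conditions and error analysis of semilinear elliptic control problems with $L^1$ cost functional, *SIAM J. Optim.*, 22 (2012), 795–820.

[4] E. Casas and F. Tröltzsch, Sparse optimal control for the heat equation with mixed control-state constraints, *Math. Control Relat. Fields*, 10 (2020), 471–491.

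[5] E. Casas and F. Tröltzsch, Sparse optimal control for a semilinear heat equation with mixed control-state constraints – regularity of Lagrange multipliers, *ESAIM Control Optim. Calc. Var.*, 27 (2021), Paper No. 2.

[6] C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, *SIAM J. Optim.*, 28 (2018), 2097–2130.

[7] C. Clason, V. H. Nhu and A. Rösch, No-gap second-order optimality conditions for optimal control of a non-smooth quasilinear elliptic equation, arXiv:2003.11478.

[8] H. Khanh, Locally Lipschitz stability of solutions to a parametric parabolic optimal control problem with mixed pointwise constraints, arXiv:2402.03140.

[9] H. Khanh and B. T. Kien, Regularity of multipliers and second-order optimality conditions of KKT-type for semilinear parabolic control problems, arXiv:2309.01368.

[10] M. Kojima, Strongly stable stationary solutions in nonlinear programs, in *Analysis and Computation of Fixed Points* (ed. S. M. Robinson), Academic Press, New York, 1980, 93–138.

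[11] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'ceva, *Linear and Quasilinear Equations of Parabolic Type*, American Mathematical Society, Providence, 1968.

[12] K. Malanowski and F. Tröltzsch, Lipschitz stability of solutions to parametric optimal control problems for parabolic equations, *Z. Anal. Anwendungen*, 18 (1999), 469–489.

[13] B. S. Mordukhovich and T. T. A. Nghia, Full Lipschitzian and Hölderian stability in optimization with applications to mathematical programming and optimal control, *SIAM J. Optim.*, 24 (2014), 1344–1381.

[14] V. H. Nhu and P. Q. Sang, Optimality conditions and Lipschitz stability for non-smooth semilinear elliptic optimal control problems with sparse controls, arXiv:2209.04292.

[15] A. Rösch and F. Tröltzsch, Sufficient second-order optimality conditions for a parabolic optimal control problem with pointwise control-state constraints, *SIAM J. Control Optim.*, 42 (2003), 138–154.

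[16] A. Rösch and F. Tröltzsch, On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints, *SIAM J. Control Optim.*, 46 (2007), 1098–1115.
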